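# A short proof of the Páles–Zeidan second-order conditions for control problems with set-valued constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Páles and Zeidan obtained second-order necessary conditions for a weak local minimum in control problems whose endpoint, mixed, and pure state constraints are inclusions into closed convex sets with interior. Under their regularity and strong normality assumptions, the multipliers of the mixed constraints are integrable and the curvature terms are explicit. We give a short proof that uses only textbook analysis. One argument evaluates all three curvature terms, and a finite partition of the time interval yields the integrability of the multipliers. The second derivative of the state constraint along the critical arc is assumed continuous in time. The original proof uses this tacitly, and an example shows that it cannot be omitted.

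**Key words.** second-order necessary conditions, set-valued constraints, envelope-like effect, integrable multipliers

**AMS subject classifications.** 49K15, 49K27

## 1. Introduction

Control problems with pointwise constraints are instances of the problem

$$(\mathcal P)\qquad \text{minimize } F(z)\quad\text{subject to}\quad G(z)\in\mathbf Q,\quad H(z)=0,$$

posed in Banach spaces, where $\mathbf Q$ is closed and convex with nonempty interior. Kawasaki [Kaw88] found that the second-order necessary condition for such a problem contains a term measuring the curvature of $\mathbf Q$. Cominetti [Com90] and Páles and Zeidan [PZ94a] extended his result. In [PZ94a] this term is the support function of a set of second-order admissible variations, a notion that goes back to Dubovitskii and Milyutin [DM65].

In [PZ03, Theorem 4.1], Páles and Zeidan expressed the condition through the data of a control problem with inclusion constraints. They also showed that a strong normality assumption makes the multipliers of the mixed constraints integrable. Their proof combines:

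- an abstract multiplier rule based on Fredholm operators [PZ94b];
- two separate theories of normal cones, critical cones, and curvature terms, one for continuous selections [PZ98], [PZ99a] and one for measurable selections [PZ99b], [PZ00];
- a uniform solvability theorem for linear systems over cones, followed by a measurable selection and the Yosida–Hewitt theorem.

We know of no other proof in this generality. Direct variational proofs of related conditions, for problems without mixed constraints, appear in [Hoe12] and [FO18].

The aim of this paper is to prove the theorem without any of the results listed above. We keep the hypotheses and conclusions of [PZ03], and we make explicit one continuity requirement on which the original proof also depends (Remark 4.1). Two observations account for most of the saving.

First, the curvature integrand of [PZ03] is a lower limit of support functions of second-order difference quotients of the constraint sets. If the time interval is given the discrete metric, the measurable case obeys the same formula as the continuous one. A single argument then yields all three curvature terms and all the complementarity conditions.

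Second, no linear system has to be solved to prove that the multipliers are integrable. It suffices to apply the normality inequality to the values that the multiplier takes on the cells of a finite partition.

Several ideas are borrowed. The separation scheme in section 4 is the classical one of [DM65], [Com90], and [PZ94a]. The minimization over the step size in Lemma 2.1 is the computation behind the envelope-like effect of [Kaw88]. The formulas in Theorem 2.1 are those of [PZ98] and [PZ00], and only their joint proof is offered as new. Its last step uses the interchange argument of Bouchitté and Valadier [BV88] for families stable under partitions of unity; see [Roc71] and [Per17] for related formulas. The absence of singular multipliers for regular mixed inequalities is a theme of the Dubovitskii–Milyutin school (see [Dmi93]), and its deduction from an $\mathcal L^1$-estimate is also used in [PZ03].

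Besides basic measure theory, we use the separation, open mapping, and Riesz representation theorems, the Fenchel–Moreau theorem in finite dimensions, and the Lyusternik–Graves theorem in the following form [DR14, Chapter 5].

**Theorem 1.1.** *Let $H$ map a neighborhood of a point $\hat z$ of a Banach space into a Banach space. Suppose that $H(\hat z)=0$ and that $H$ is strictly Fréchet differentiable at $\hat z$ with surjective derivative. Then there is a constant $c$ such that $\operatorname{dist}(z,H^{-1}(0))\le c\|H(z)\|$ for all $z$ near $\hat z$.*

Section 2 treats the curvature terms, and section 3 gives the integrability criterion. The theorem is stated and proved in section 4. Section 5 shows why the continuity requirement is needed.

## 2. Auxiliary results

Let $B$ be the closed Euclidean unit ball. For a convex set $C$, we write $\delta^*(\xi|C):=\sup_{w\in C}\xi^Tw$ for its support function and $N(y|C)$ for its cone of outward normals at $y$. Lower limits are taken over full neighborhoods, so the limit point itself is allowed.

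Let $P$ be a set-valued map on a set $T$ whose values are closed convex subsets of $\mathbb R^\kappa$ with nonempty interior. We treat two settings at once.

**(C)** $T$ is a compact metric space, $\nu$ is a finite nonnegative Borel measure on $T$, $X=\mathcal C(T,\mathbb R^\kappa)$, and $P$ is lower semicontinuous (lsc).

**(M)** $T\subset[0,1]$ has full measure, $\nu$ is Lebesgue measure, $X=\mathcal L^\infty(T,\mathbb R^\kappa)$, and $P$ is measurable. There are $r_1\ge r_0>0$ such that each $P(t)\cap r_1B$ contains a ball of radius $r_0$.

In (M), *distinct points of $T$ are declared to be at distance $1$*, while measurability keeps its Lebesgue meaning. Thus, in both settings, $P$ is lsc and the functions in $X$ are continuous. In (M), an element of $X$ is said to satisfy a pointwise condition if one of its bounded representatives does, and we then work with that representative.

Let $\operatorname{sel}(P)$ be the set of selections of $P$ in $X$. Fix $y\in\operatorname{sel}(P)$ and $d\in X$, and put

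$$\rho(t,\xi):=\delta^*(\xi|P(t))-\xi^Ty(t)\in[0,\infty].$$

Since $P$ is lsc, $\rho$ is lsc on $T\times\mathbb R^\kappa$. Throughout this section we assume that, for some $M>0$ and all $t\in T$,

$$[\xi^Td(t)]^2\le M|\xi|\,\rho(t,\xi)\qquad\text{whenever }\xi^Td(t)>0.\tag{2.1}$$

The set

$$K:=\{(t,\xi)\mid\rho(t,\xi)=0,\ \xi^Td(t)=0\}$$

is closed, and its section at $t$ is the convex cone $N(y(t)|P(t))\cap d(t)^\perp$. Set $e(t,\xi):=-[\xi^Td(t)]^2/(4\rho(t,\xi))$ if $\xi^Td(t)>0$, and $e(t,\xi):=0$ otherwise. By (2.1), $-M|\xi|/4\le e(t,\xi)\le0$. Define

$$\mathbb E(t,\xi)=\mathbb E(y,d|P)(t,\xi):=\begin{cases}\displaystyle\liminf_{(s,\zeta)\to(t,\xi)}e(s,\zeta)&\text{if }(t,\xi)\in K,\\[1mm]+\infty&\text{otherwise.}\end{cases}$$

This function is positively homogeneous in $\xi$, and $\mathbb E(t,0)=0$. Let $\overline{\rm co}\,\mathbb E$ be its largest lsc minorant on $T\times\mathbb R^\kappa$ that is convex in $\xi$. When $T$ is a single point, we write $\mathbf E$ for $\mathbb E$. Because the metric in (M) is discrete, in that setting we have

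$$\overline{\rm co}\,\mathbb E(t,\xi)=\overline{\rm co}\,\mathbf E(y(t),d(t)|P(t))(\xi).\tag{2.2}$$

*Remark* 2.1. Since $e\le0$, the function $\mathbb E$ is the one in [PZ03, (2.12)], and $\mathbf E$ is the one in [PZ03, (2.9)]. Two degenerate values are read in the natural way. If $d=0$, the lower limit in the latter formula is over an empty set, and its value is taken to be $0$, as in the former. Also, $\overline{\rm co}\,\mathbf E$ vanishes at the origin, in accordance with the sublinearity asserted there.

For $\varepsilon>0$, the support function of $\varepsilon^{-2}(P(t)-y(t)-\varepsilon d(t))$ is

$$\Delta_\varepsilon(t,\xi):=\varepsilon^{-2}\rho(t,\xi)-\varepsilon^{-1}\xi^Td(t).$$

**Lemma 2.1.** *For all $(t,\xi)$,*

$$\mathbb E(t,\xi)=\liminf_{(s,\zeta,\varepsilon)\to(t,\xi,0+)}\Delta_\varepsilon(s,\zeta).$$

*Proof.* Call the right-hand side $D$. If $(t,\xi)\notin K$, then either $\rho(t,\xi)>0$ or, by (2.1), $\xi^Td(t)<0$. As $\rho$ is nonnegative and lsc, $D=+\infty$ in both cases.

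Let $(t,\xi)\in K$. Minimizing over $\varepsilon$ gives $\Delta_\varepsilon\ge e$, so $D\ge\mathbb E(t,\xi)$. Also $D\le0$, because $\Delta_\varepsilon(t,\xi)=0$. It remains to consider the case $\mathbb E(t,\xi)<0$. Choose $(s_n,\zeta_n)\to(t,\xi)$ such that $e_n:=e(s_n,\zeta_n)$ is negative and tends to $\mathbb E(t,\xi)$. The positive numbers $\varepsilon_n:=-\zeta_n^Td(s_n)/(2e_n)$ tend to zero, and $\Delta_{\varepsilon_n}(s_n,\zeta_n)=e_n$. Hence $D\le\mathbb E(t,\xi)$. $\square$

For $\eta>0$, define

$$V_\eta(t):=\{w\in\mathbb R^\kappa\mid y(t)+\varepsilon d(t)+\varepsilon^2(w+\eta B)\subset P(t)\text{ for }0<\varepsilon\le\eta\}.$$

These sets are convex and grow as $\eta$ decreases. In terms of support functions,

$$w\in V_\eta(t)\iff\xi^Tw+\eta\le\Delta_\varepsilon(t,\xi)\quad\text{for }|\xi|=1,\ 0<\varepsilon\le\eta.\tag{2.3}$$

The set of second-order admissible variations is

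$$\mathbf V:=\{v\in X\mid\text{there is }\eta>0\text{ such that }v(t)\in V_\eta(t)\text{ for all }t\in T\}.$$

It is open and convex. More generally, call $\chi:T\to[0,1]$ a *weight* if it is continuous in (C), or measurable in (M). Then $\chi v+(1-\chi)v'\in\mathbf V$ for all $v,v'\in\mathbf V$ and every weight $\chi$.

*Remark* 2.2. If $T$ is a single point and some $V_\eta$ contains a vector $w$, then (2.1) holds automatically. Indeed, choose $c>0$ with $c|d|\le\eta$ and $c|w|\le1/2$. For a unit vector $\xi$ with $\xi^Td>0$, put $\varepsilon=c\,\xi^Td$ in (2.3). This gives $\rho(\xi)\ge\varepsilon\,\xi^Td-\varepsilon^2|w|\ge c(\xi^Td)^2/2$.

For $U\subset T$ and $n\ge1$, let

$$\chi_{U,n}(t):=\min\{1,\ n\operatorname{dist}(t,T\setminus U)\},\qquad\operatorname{dist}(t,\emptyset):=\infty.$$

This function vanishes off $U$ and is positive on the interior of $U$. It is continuous in (C), and it is the indicator $1_U$ in (M). In (M), every set $U$ used below is measurable: since $P(t)$ is closed, $U$ is described by countably many conditions $z(t)\in P(t)$ with $z$ measurable. Thus $\chi_{U,n}$ is always a weight.

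**Lemma 2.2.** *There is $v_0\in\mathbf V$ such that $v_0+c(y'-y)\in\mathbf V$ for all $c\ge0$ and $y'\in\operatorname{sel}(P)$.*

*Proof.* There are $r>0$ and finitely many points $w_j$ such that the interiors of the sets $U_j:=\{t\mid w_j+rB\subset P(t)\}$ cover $T$. In (M), take $r=r_0/2$ and a finite $r$-net of $r_1B$. In (C), let $t\in T$ and $w\in\operatorname{int}P(t)$. The lsc function $(s,\xi)\mapsto\delta^*(\xi|P(s))-\xi^Tw$ is positive on the compact set $\{t\}\times\{|\xi|=1\}$. Hence a fixed ball around $w$ lies in $P(s)$ for all $s$ near $t$, and the compactness of $T$ gives the assertion.

By convexity, the function $y_0:=\sum_j\chi_{U_j,1}w_j\big/\sum_j\chi_{U_j,1}$, which belongs to $X$, satisfies $y_0(t)+rB\subset P(t)$. Let $|\xi|=1$. Omitting the arguments, we have

$$\rho\ge\xi^T(y_0-y)+r,\qquad\rho\ge\xi^T(y'-y),\qquad\frac{\xi^Td}{\varepsilon}\le\frac{\rho}{2\varepsilon^2}+\frac M2,$$

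where the last inequality comes from (2.1). Put $c_0:=(1+M/2)/r$ and $v_0:=c_0(y_0-y)$. Whenever $2(c_0+c)\varepsilon^2\le1$,

$$\Delta_\varepsilon\ge(c_0+c)\rho-M/2\ge\xi^T\big(v_0+c(y'-y)\big)+1.$$

Now apply (2.3). $\square$

**Lemma 2.3.** *We have $\overline{\rm co}\,\mathbb E=+\infty$ off $K$, and $\xi^Tv(t)\le\overline{\rm co}\,\mathbb E(t,\xi)$ for every $v\in\mathbf V$. Moreover, there is a sequence $(v_j)$ in $\mathbf V$ such that*

$$\overline{\rm co}\,\mathbb E(t,\xi)=\sup_j\xi^Tv_j(t)\qquad\text{for all }(t,\xi).$$

*Proof.* If $v\in\mathbf V$, then (2.3) and Lemma 2.1 give, for some $\eta>0$,

$$\xi^Tv(t)+\eta|\xi|\le\mathbb E(t,\xi)\qquad\text{for all }(t,\xi).\tag{2.4}$$

The function equal to $\xi^Tv(t)$ on $K$ and to $+\infty$ elsewhere is therefore an lsc minorant of $\mathbb E$ that is convex in $\xi$. Since $\mathbf V\ne\emptyset$, the first two assertions follow.

For $w\in\mathbb Q^\kappa$ and $n\ge1$, set

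$$U(w,n):=\{s\mid w\in V_{1/n}(s)\},\qquad v_{w,n}:=v_0+\chi_{U(w,n),n}\,(w-v_0).$$

These countably many functions belong to $\mathbf V$, by the convexity of the sets $V_\eta(s)$. Fix $t$ and consider the closed convex set

$$W:=\{w\mid\xi^Tw\le\mathbb E(t,\xi)\text{ for all }\xi\}.$$

By (2.4), $v_0(t)\in\operatorname{int}W$. Hence the rational points of $\operatorname{int}W$ are dense in $W$.

If $w$ is such a point, then $v_{w,n}(t)=w$ for some $n$. Otherwise, for each $n$ there is $s_n\notin U(w,n)$ at distance less than $1/n$ from $t$. By (2.3), there are unit vectors $\zeta_n$ and numbers $0<\varepsilon_n\le1/n$ with $\Delta_{\varepsilon_n}(s_n,\zeta_n)<\zeta_n^Tw+1/n$. By Lemma 2.1, a cluster point $\xi$ of $(\zeta_n)$ satisfies $\mathbb E(t,\xi)\le\xi^Tw$. This contradicts $w\in\operatorname{int}W$. Consequently,

$$\delta^*(\xi|W)\le\sup_{w,n}\xi^Tv_{w,n}(t)\le\overline{\rm co}\,\mathbb E(t,\xi).$$

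By homogeneity, the conjugate of $\mathbb E(t,\cdot)$ is $0$ on $W$ and $+\infty$ elsewhere. Its biconjugate is thus $\delta^*(\cdot|W)$. By the Fenchel–Moreau theorem, this biconjugate majorizes the proper lsc convex minorant $\overline{\rm co}\,\mathbb E(t,\cdot)$. So both inequalities above are equalities. $\square$

**Theorem 2.1.** *In either setting, and under (2.1), every $\nu$-integrable $\theta:T\to\mathbb R^\kappa$ satisfies*

$$\sup_{v\in\mathbf V}\int_T\theta^Tv\,d\nu=\int_T\overline{\rm co}\,\mathbb E(t,\theta(t))\,d\nu(t).$$

*If this value is finite, then $\theta(t)\in N(y(t)|P(t))$ and $\theta^T(t)d(t)=0$ for $\nu$-a.e. $t$.*

*Proof.* By Lemma 2.3, the integrand on the right equals $\sup_j\theta^Tv_j$. It is therefore measurable and has an integrable minorant. The same lemma gives the inequality "$\le$" and shows that the last assertion follows from the formula.

Let $\mathcal F$ be the closure of $\{\theta^Tv\mid v\in\mathbf V\}$ in $\mathcal L^1(\nu)$. Given $v,v'\in\mathbf V$, choose weights $\chi_n$ that converge $\nu$-a.e. to the indicator of $\{\theta^Tv>\theta^Tv'\}$. In (M) this indicator is itself a weight, and in (C) we use the regularity of $\nu$. By dominated convergence,

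$$\theta^T\big(\chi_nv+(1-\chi_n)v'\big)\to\max\{\theta^Tv,\theta^Tv'\}\quad\text{in }\mathcal L^1(\nu).$$

As the maximum is a continuous operation in $\mathcal L^1(\nu)$, it follows that $\mathcal F$ is closed under finite maxima. Hence $\max_{j\le n}\theta^Tv_j\in\mathcal F$, and the integral of this function does not exceed the supremum on the left. Monotone convergence gives "$\ge$". $\square$

## 3. An integrability criterion

The next result takes the place of the solvability theory in [PZ03, section 3].

**Theorem 3.1.** *Let $\Lambda$ be a bounded linear functional on $\mathcal L^\infty([0,1],\mathbb R^\gamma)$, and let $c_1,\dots,c_J$ belong to this space. Assume that there are $\sigma>0$ and an integrable $\pi\ge0$ such that*

(i) *for a.e. $t$, we have $\max_j\omega^Tc_j(t)\ge\sigma|\omega|$ for all $\omega\in\mathbb R^\gamma$;*

(ii) *$\Lambda(1_Ac_j)\le\int_A\pi\,dt$ for every $j$ and every measurable set $A$.*

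*Then $\Lambda$ is represented by an integrable function.*

*Proof.* After dividing the $c_j$ and $\pi$ by $\sigma$, we may assume $\sigma=1$. Let $v$ be a simple function and let $\eta>0$. Partition $[0,1]$, up to a null set, into finitely many sets $A$ of positive measure such that, on each $A$, the function $v$ has a constant value $v_A$, every $c_j$ oscillates by at most $\eta$, and (i) holds everywhere.

For each $A$, pick $t_A\in A$ and define $\omega_A\in\mathbb R^\gamma$ by $\omega_A^Tw=\Lambda(1_Aw)$ for $w\in\mathbb R^\gamma$. By (i), one of the functions $c_j$, call it $c_A$, satisfies $|\omega_A|\le\omega_A^Tc_A(t_A)$. Therefore

$$\begin{aligned}\Lambda(v)=\sum_A\omega_A^Tv_A&\le\sum_A|v_A|\,\omega_A^Tc_A(t_A)=\Lambda\Big(\sum_A|v_A|1_A\,c_A(t_A)\Big)\\&\le\sum_A|v_A|\,\Lambda(1_Ac_A)+\eta\|\Lambda\|\|v\|_\infty\le\int_0^1|v|\,\pi\,dt+\eta\|\Lambda\|\|v\|_\infty.\end{aligned}$$

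Let $\eta\to0$ and apply the result to $\pm v$. We get $|\Lambda(v)|\le\int_0^1|v|\pi\,dt$ for simple $v$, and hence for all $v\in\mathcal L^\infty$ by density. Thus $\Lambda$ extends to a bounded functional on $\mathcal L^1(\pi\,dt)$, and it is represented by $\pi$ times a bounded measurable function. $\square$

## 4. Main result

The problem $(\mathcal{CP})$ is to minimize $\ell(x(0),x(1))$, over absolutely continuous $x:[0,1]\to\mathbb R^n$ and essentially bounded measurable $u:[0,1]\to\mathbb R^m$, subject to

$$\begin{aligned}&a(x(0),x(1))\in R,\qquad b(x(0),x(1))=0,\\&\dot x(t)=f(t,x(t),u(t)),\quad g(t,x(t),u(t))\in Q(t),\quad h(t,x(t),u(t))=0\quad\text{for a.e. }t,\\&k(t,x(t))\in S(t)\quad\text{for all }t.\end{aligned}$$

The functions $a,b,g,h,k$ have $r,s,\gamma,\delta,\kappa$ components, respectively. An admissible pair $\hat z=(\hat x,\hat u)$ is a *weak local minimum* if it is optimal among the admissible pairs uniformly close to it. A hat denotes evaluation along $\hat z$, and the Hamiltonian is

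$$\mathcal H(t,x,u,p,\varphi,\psi):=p^Tf+\varphi^Tg+\psi^Th.$$

We call a map $\Phi(t,z)$ *strictly differentiable along $\hat z$, $\mathcal L^1$-uniformly*, if for each $\eta>0$ there are $\eta'>0$ and a function $\omega$ with $\|\omega\|_1\le\eta$ such that, for a.e. $t$,

$$|\Phi(t,z)-\Phi(t,z')-\hat\Phi_z(t)(z-z')|\le\omega(t)|z-z'|\qquad\text{for }z,z'\in\hat z(t)+\eta'B.$$

It is *twice differentiable in the direction $\delta z$, $\mathcal L^1$-uniformly*, if the limit

$$\hat\Phi'':=\lim_{\varepsilon\to0+}2\varepsilon^{-2}\big[\Phi(\cdot,\hat z+\varepsilon\delta z)-\hat\Phi-\varepsilon\hat\Phi_z\delta z\big]$$

exists in $\mathcal L^1$. The terms *$\mathcal L^\infty$-uniformly* and *uniformly* refer in the same way to the essential supremum and to the supremum over all $t$. We use these notions only through the resulting differentiability of the superposition operators.

Following [PZ03], the pair $\hat z$ is *regular* if the data are defined on a tube around it and the following conditions hold.

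**(R₁)** The maps $\ell,a,b$ are strictly differentiable at $(\hat x(0),\hat x(1))$.

**(R₂)** The maps $f,g,h$ are Lebesgue–Borel measurable and strictly differentiable along $\hat z$. This holds $\mathcal L^1$-uniformly for $f$ and $\mathcal L^\infty$-uniformly for $g,h$. The functions $\hat f,\hat f_x,\hat f_u$ are integrable, and $\hat g,\hat g_x,\hat g_u,\hat h,\hat h_x,\hat h_u$ belong to $\mathcal L^\infty$.

**(R₃)** (Strong normality.) Let $\mathcal T$ be the $\mathcal L^\infty$-closure of the cone $\{c(y'-\hat g)\mid c>0,\ y'\in\operatorname{sel}(Q)\}$. There are $\tau>0$ and $d_1,\dots,d_q\in\mathcal T$ such that, for a.e. $t$ and all $(\xi,\zeta)\in\mathbb R^\gamma\times\mathbb R^\delta$,

$$|\xi^T\hat g_u(t)+\zeta^T\hat h_u(t)|^2+\sum_{i=1}^q\big[(\xi^Td_i(t))^+\big]^2\ge\tau|(\xi,\zeta)|^2.\tag{4.1}$$

**(R₄)** The map $k$ is Borel measurable and uniformly strictly differentiable along $\hat x$. The functions $\hat k,\hat k_x$ are continuous.

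**(R₅)** The sets $R,Q(t),S(t)$ are closed and convex with nonempty interior, $S$ is lsc, and $Q$ is measurable. For some $r_1\ge r_0>0$ and a.e. $t$, the set $Q(t)\cap r_1B$ contains a ball of radius $r_0$.

Let $\delta z=(\delta x,\delta u)$, with $\delta x$ absolutely continuous and $\delta u\in\mathcal L^\infty$. Write

$$\delta a:=\hat a_{x_0}\delta x(0)+\hat a_{x_1}\delta x(1),\qquad\delta g:=\hat g_x\delta x+\hat g_u\delta u,\qquad\delta k:=\hat k_x\delta x,$$

and define $\delta\ell,\delta b,\delta f,\delta h$ similarly. The arc $\delta z$ is *critical* if the following conditions hold.

**(C₁)** We have $\delta\ell\le0$ and $\delta b=0$. Almost everywhere, $\frac{d}{dt}\delta x=\delta f$ and $\delta h=0$.

**(C₂)** The vector $\delta a$ is a critical direction of $R$ at $\hat a$. That is, $V_\eta\neq\emptyset$ for some $\eta>0$ when $(y,d,P)=(\hat a,\delta a,R)$.

**(C₃)** For some $M>0$, condition (2.1) holds for a.e. $t$ when $(y,d,P)=(\hat g,\delta g,Q)$, and for all $t$ when $(y,d,P)=(\hat k,\delta k,S)$.

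A critical arc is *regular* if $\ell,a,b,f,g,h,k$ are twice differentiable in its direction, with the same uniformity for $f,g,h,k$ as in (R₂) and (R₄).

**Theorem 4.1** (Páles and Zeidan). *Let $\hat z$ be a regular weak local minimum of $(\mathcal{CP})$, and let $\delta z$ be a regular critical arc for which $\hat k''$ is continuous. Then there exist $\lambda\ge0$, $\alpha\in\mathbb R^r$, $\beta\in\mathbb R^s$, an absolutely continuous function $p$, integrable functions $\varphi,\psi$, and an $\mathbb R^\kappa$-valued regular Borel measure $\mu$, not all zero, with the following properties. Put*

$$L:=\lambda\ell+\alpha^Ta+\beta^Tb,\qquad\theta:=\frac{d\mu}{d|\mu|},\qquad\bar p(t):=p(t)+\int_{]t,1]}\hat k_x^T\,d\mu,\tag{4.2}$$

*and evaluate the derivatives of $\mathcal H$ with respect to $(x,u)$ at $(t,\hat z(t),\bar p(t),\varphi(t),\psi(t))$. Then*

$$\alpha\in N(\hat a|R),\qquad\alpha^T\delta a=0,\tag{4.3}$$

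$$\varphi(t)\in N(\hat g(t)|Q(t)),\qquad\varphi^T(t)\,\delta g(t)=0\quad\text{for a.e. }t,\tag{4.4}$$

$$\theta(t)\in N(\hat k(t)|S(t)),\qquad\theta^T(t)\,\delta k(t)=0\quad\text{for }|\mu|\text{-a.e. }t,\tag{4.5}$$

$$\dot p^T=-\hat{\mathcal H}_x,\qquad\hat{\mathcal H}_u=0\quad\text{a.e.},\tag{4.6}$$

$$-p^T(0)=\hat L_{x_0}+\Big(\int_{[0,1]}\hat k_x^T\,d\mu\Big)^T,\qquad p^T(1)=\hat L_{x_1},\tag{4.7}$$

*and*

$$\begin{aligned}\hat L''+\int_{[0,1]}(\hat k'')^Td\mu+\int_0^1\hat{\mathcal H}''\,dt\ \ge\ &2\,\overline{\rm co}\,\mathbf E(\hat a,\delta a|R)(\alpha)\\&+2\int_{[0,1]}\overline{\rm co}\,\mathbb E(\hat k,\delta k|S)(t,\theta(t))\,d|\mu|(t)\\&+2\int_0^1\overline{\rm co}\,\mathbf E(\hat g(t),\delta g(t)|Q(t))(\varphi(t))\,dt.\end{aligned}\tag{4.8}$$

*Remark* 4.1. The continuity of $\hat k''$ is not listed in [PZ03]. The proof there, however, treats $x\mapsto k(\cdot,x(\cdot))$ as a map into the continuous functions, and then $\hat k''$ is continuous as a uniform limit of continuous functions. So Theorem 4.1 covers every case that proof covers, including all continuous $k$. Without this requirement the statement is false (section 5).

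*Proof of Theorem* 4.1. Let $Z:=W^{1,1}([0,1],\mathbb R^n)\times\mathcal L^\infty([0,1],\mathbb R^m)$. For $z=(x,u)$ near $\hat z$, define

$$F(z):=\ell,\qquad G(z):=(a,g,k),\qquad H(z):=(b,\ f-\dot x,\ h),$$

with the data evaluated along $z$. The map $H$ takes values in $Y:=\mathbb R^s\times\mathcal L^1\times\mathcal L^\infty$. The last component of $G$ is a bounded function, measured in the supremum norm. By the regularity assumptions, each $\Phi\in\{F,G,H\}$ has a strict derivative $\Phi'$ at $\hat z$ and a second derivative $\Phi''$ in the direction $\delta z$. Put $\Phi_2(z):=\Phi'z+\frac12\Phi''$. Comparison with $\Phi(\hat z+\varepsilon\delta z)$, using strict differentiability, gives

$$\Phi\big(\hat z+\varepsilon\delta z+\varepsilon^2z+o(\varepsilon^2)\big)=\Phi(\hat z)+\varepsilon\Phi'\delta z+\varepsilon^2\Phi_2(z)+o(\varepsilon^2).\tag{4.9}$$

Since $\hat k_x$ and $\hat k''$ are continuous, $G'z$ and $G''$ belong to $\mathcal X:=\mathbb R^r\times\mathcal L^\infty\times\mathcal C$.

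Section 2 applies to three triples $(y,d,P)$:

- $(\hat a,\delta a,R)$, in setting (C) with $T$ a single point, by Remark 2.2;
- $(\hat g,\delta g,Q)$, in setting (M), after a null set is discarded;
- $(\hat k,\delta k,S)$, in setting (C) with $T=[0,1]$.

The product $\mathcal V\subset\mathcal X$ of the three sets $\mathbf V$ is open, convex, and, by Lemma 2.2, nonempty.

*Step 1: Separation.* We show that there is a nonzero triple $(\lambda,x^*,y^*)\in[0,\infty)\times\mathcal X^*\times Y^*$ such that

$$\lambda F'+x^*\circ G'+y^*\circ H'=0,\tag{4.10}$$

$$\lambda F''+\langle x^*,G''\rangle+\langle y^*,H''\rangle\ge2\sup_{v\in\mathcal V}\langle x^*,v\rangle.\tag{4.11}$$

Write $H'=(b',D)$, where $D(x,u):=(\hat f_xx+\hat f_uu-\dot x,\ \hat h_xx+\hat h_uu)$. Taking $\xi=0$ in (4.1) shows that $h^\dagger:=\hat h_u^T(\hat h_u\hat h_u^T)^{-1}$ exists and is essentially bounded. To solve $D(x,u)=(w_1,w_2)$, put $u=h^\dagger(w_2-\hat h_xx)$ and solve the resulting linear differential equation, whose coefficients are integrable, with $x(0)=0$. By Gronwall's inequality, this defines a bounded linear right inverse $\Gamma$ of $D$.

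Suppose first that $b'(\ker D)\ne\mathbb R^s$, and choose $\beta\ne0$ orthogonal to this subspace. Since $z-\Gamma Dz\in\ker D$ for all $z$, the functional $y^*:=(\beta,-\beta^Tb'\Gamma)$ annihilates the range of $H'$. One of the two triples $(0,0,\pm y^*)$ then satisfies (4.10) and (4.11).

Otherwise $H'$ is surjective. Consider the convex set

$$\mathcal K:=\{(F_2(z)+c,\ G_2(z)-v,\ H_2(z))\mid z\in Z,\ c>0,\ v\in\mathcal V\}\subset\mathbb R\times\mathcal X\times Y.$$

It is the image of an open set under a continuous affine surjection of Banach spaces, so it is open.

If $0\in\mathcal K$, then some $z$ satisfies $F_2(z)<0$, $G_2(z)\in\mathcal V$, and $H_2(z)=0$. By (C₁) and (4.9), $H(\hat z+\varepsilon\delta z+\varepsilon^2z)=o(\varepsilon^2)$. Theorem 1.1 provides points $z_\varepsilon=\hat z+\varepsilon\delta z+\varepsilon^2z+o(\varepsilon^2)$ with $H(z_\varepsilon)=0$. For small $\varepsilon$, (4.9) and the definition of $\mathbf V$ show that $z_\varepsilon$ satisfies the three inclusion constraints. Also $F(z_\varepsilon)<F(\hat z)$, by (C₁) and (4.9). This contradicts weak local minimality.

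Hence $0\notin\mathcal K$, and some nonzero $(\lambda,x^*,y^*)$ is nonnegative on $\mathcal K$. Varying $c$ gives $\lambda\ge0$, and varying $z$ gives (4.10). Taking $z=0$ and letting $c\to0$ gives (4.11).

*Step 2: Integrability.* By the Riesz theorems, we may write $x^*=(\alpha,v^*,\mu)$ and $y^*=(\beta,\bar p,w^*)$. Here $\mu$ is a regular Borel measure, $\bar p\in\mathcal L^\infty$, and $v^*,w^*$ are functionals on $\mathcal L^\infty$. Step 3 will show that this $\bar p$ agrees with the one in (4.2).

By (4.11), each component of $x^*$ is bounded above on its factor of $\mathcal V$. Lemma 2.2 therefore gives $\langle v^*,y'-\hat g\rangle\le0$ for $y'\in\operatorname{sel}(Q)$, so $v^*\le0$ on $\mathcal T$. For measurable $A$, the function $\hat g+1_A(y'-\hat g)$ is again a selection of $Q$. Thus $1_A\mathcal T\subset\mathcal T$, and

$$\langle v^*,1_Ad_i\rangle\le0\qquad(i=1,\dots,q).\tag{4.12}$$

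Put $\Lambda:=(v^*,w^*)$. Applied to $z=(0,u)$, equation (4.10) reads

$$\Lambda(\hat g_uu,\hat h_uu)=-\int_0^1\bar p^T\hat f_uu\,dt.\tag{4.13}$$

Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. Let $c_1,\dots,c_J$, with $J=2m+q$, be the functions $\pm(\hat g_ue_i,\hat h_ue_i)$ and $(d_i,0)$. Inequality (4.1) states that $\sum_j[(\omega^Tc_j(t))^+]^2\ge\tau|\omega|^2$. Hence condition (i) of Theorem 3.1 holds with $\sigma=\sqrt{\tau/J}$. Condition (ii) holds with $\pi=|\bar p^T\hat f_u|$, by (4.12) and by (4.13) with $u=\pm1_Ae_i$.

So $v^*$ and $w^*$ are represented by integrable functions $\varphi$ and $\psi$. Equation (4.13) now says that $\hat{\mathcal H}_u=0$ a.e.

*Step 3: The adjoint equation.* Applied to $z=(x,0)$, equation (4.10) reads

$$\hat L_{x_0}x(0)+\hat L_{x_1}x(1)+\int_0^1\big(\hat{\mathcal H}_xx-\bar p^T\dot x\big)\,dt+\int_{[0,1]}(\hat k_xx)^Td\mu=0.$$

Define $p^T(t):=\hat L_{x_1}+\int_t^1\hat{\mathcal H}_x\,dt'$. Substituting $x(t)=x(0)+\int_0^t\dot x\,dt'$ and using Fubini's theorem, we obtain

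$$\Big[\hat L_{x_0}^T+p(0)+\int_{[0,1]}\hat k_x^Td\mu\Big]^Tx(0)+\int_0^1\Big[p(t)+\int_{]t,1]}\hat k_x^Td\mu-\bar p(t)\Big]^T\dot x(t)\,dt=0.$$

Since $x(0)\in\mathbb R^n$ and $\dot x\in\mathcal L^1$ are arbitrary, both brackets vanish, the second almost everywhere. This proves the formula for $\bar p$ in (4.2), as well as (4.6) and (4.7). If $\lambda,\alpha,\beta,p,\varphi,\psi,\mu$ were all zero, then $\bar p$ would be zero too, contrary to $(\lambda,x^*,y^*)\ne0$.

*Step 4: The curvature terms.* The left-hand sides of (4.11) and (4.8) now coincide. The supremum in (4.11) is the sum of three suprema, one over each factor of $\mathcal V$, and each of them is finite. Apply Theorem 2.1 to $\alpha$ with the unit point mass, to $\varphi$ with Lebesgue measure, and to $\theta$ with $|\mu|$. Its formula, together with (2.2), gives (4.8). Its last assertion gives (4.3)–(4.5). $\square$

## 5. Example

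We show that the continuity of $\hat k''$ cannot be removed from Theorem 4.1. Take $n=2$, $m=1$, and $f=0$, with no endpoint or mixed constraints. The problem is to minimize $x_2(1)-x_1(1)^2$ subject to $\dot x=0$ and

$$k(t,x(t))\le0\quad(t\in[0,1]),\qquad\text{where }k(t,x):=-t-x_2+1_{]0,1]}(t)\,x_1^2.$$

The admissible states are the constants with $x_2\ge x_1^2$, so $\hat z=0$ is a minimum. It is regular, with $\hat k(t)=-t$ and $\hat k_x=(0,-1)$. The arc $\delta x=(1,0)$, $\delta u=0$ is regular and critical, with $\delta k=0$. However, $\hat k''=2\cdot1_{]0,1]}$ is discontinuous.

Suppose that multipliers satisfying (4.5)–(4.8) exist. By (4.5), $\mu$ is concentrated at $t=0$. Conditions (4.6) and (4.7) then give $p^T\equiv(0,\lambda)$ and $\mu(\{0\})=\lambda$. Since $\delta k=0$, the right-hand side of (4.8) is zero. Since $\hat k''(0)=0$, its left-hand side is $-2\lambda$. Hence $\lambda=0$ and all the multipliers vanish, so the conclusion of the theorem fails.
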